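# A SHORT PROOF OF PONTRYAGIN'S PRINCIPLE FOR STATE-CONSTRAINED SEMILINEAR ELLIPTIC SYSTEMS WITH STABLE COST

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the distributed control of a monotone semilinear elliptic equation on a smooth bounded domain, with a pointwise state constraint and a bounded, possibly nonconvex, set of control values. Bonnans proved that Pontryagin's principle holds in qualified form when the optimal cost is stable with respect to the level of the constraint. We give a short proof under the same hypotheses. A comparison estimate shows that the state equation can itself be penalized exactly, and one separation of convex sets then produces both the costate and the multiplier. The proof needs neither Ekeland's principle, nor regularization, nor any differentiability of the state with respect to the control.

## 1 Introduction

This note gives a new proof of the optimality conditions obtained by Bonnans [2] for the following problem. Let $\Omega\subset\mathbb R^n$ be a bounded open set with smooth boundary. The state $y$ and the control $u$ are related by

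$$-\Delta y=f(y,u)\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega. \tag{1}$$

Controls belong to the set $U$ of measurable maps $\Omega\to K$, where $K\subset\mathbb R$ is nonempty and bounded, but need not be closed or convex. The functions $f,L:\mathbb R^2\to\mathbb R$ and their derivatives $f'_y,L'_y$ are continuous, $f'_y\le0$, and $g:\mathbb R\to\mathbb R$ is of class $C^1$.

Write $C_0(\Omega)$ for the continuous functions on $\bar\Omega$ that vanish on $\partial\Omega$. It is classical that each $u\in U$ determines exactly one solution $y_u\in C_0(\Omega)$ of (1). Given a level $M$, the problem is

$$\min\ J(u):=\int_\Omega L(y_u,u)\,dx\ ;\quad u\in U\ ;\quad g(y_u)\le M\ \text{ on }\Omega. \tag{$P_M$}$$

The theorem of [2] asserts that, if the optimal cost is stable at $M$, every solution satisfies Pontryagin's principle with the multiplier of the cost equal to one. The proof there penalizes the state constraint exactly, following Clarke [6], and regularizes the penalty twice. Ekeland's principle and spike perturbations then give approximate optimality systems, and an estimate of their multipliers allows a passage to the limit.

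We penalize the state equation as well, so that $y$ and $u$ become independent variables. We can then mix controls while $y$ is frozen, and differentiate in $y$ while $u$ is frozen. Neither operation involves solving an equation. The only estimate on the nonlinear equation is the comparison in Lemma 1. Apart from it we use the Hahn–Banach theorem and two standard facts about the Poisson equation.

Let us compare this with the other proofs known to us. Bonnans and Casas [3] and Casas and Yong [5] treat more general elliptic problems, again with penalization and Ekeland's principle. The method of diffuse perturbations, for which see Li and Yong [12] and Casas [4], constructs controls $u_t$ such that $y_{u_t}=\bar y+tz+o(t)$ uniformly, where $z$ solves the linearized equation. Even if it is combined with separation instead of Ekeland's principle, that method requires this expansion and the solution of the linearized and adjoint equations. Relaxation by Young measures (Arada and Raymond [1]) requires a relaxed state equation and a comparison of the relaxed and original problems. None of these steps occurs below.

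The ideas that we combine are not new. The passage from stability to an exact penalty is Clarke's [6], used as in [2]. The passage from an error bound to an exact penalty is Ioffe's reduction principle [9]. For ordinary differential equations he derived the maximum principle from an unconstrained problem in [10]; see also Dolgopolik [7] on exact penalties in control. Lemma 2 is the classical chattering argument, which also underlies diffuse perturbations. Separation for a map that is smooth in $y$ and approximately convex in $u$ is the scheme of Ioffe and Tikhomirov [11], who rely on a Lyusternik theorem and on needle variations with several parameters. Our contribution is the observation that, with the residual of (1) measured as in Lemma 1, these ideas prove the theorem directly and without that apparatus.

## 2 Statement of the main result

We denote by $\|\cdot\|$ the supremum norm, and by $\mathcal M(\Omega)=C_0(\Omega)^*$ the space of bounded measures on $\Omega$. Let $Gh$ be the solution of $-\Delta w=h$ in $\Omega$, $w=0$ on $\partial\Omega$. The two facts that we need about $G$ are the following.

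**(A)** $G$ is a bounded linear map from $L^\infty(\Omega)$ into $H^1_0(\Omega)\cap C_0(\Omega)$. If $h_k\to h$ weakly-$*$ in $L^\infty(\Omega)$, then $\|Gh_k-Gh\|\to0$.

**(B)** For each $\mu\in\mathcal M(\Omega)$ there is a function $p$, belonging to $W^{1,s}_0(\Omega)$ for all $1\le s<\frac n{n-1}$, such that $-\Delta p=\mu$ and

$$\int_\Omega p\,h\,dx=\int_\Omega Gh\,d\mu\quad\text{for all }h\in L^\infty(\Omega).$$

Fact (A) is the $W^{2,q}$ estimate [8, Chapter 9] combined with the compact embedding $W^{2,q}(\Omega)\subset C(\bar\Omega)$ for $q>n$. For (B) see Stampacchia [13, §9]. In this notation, (1) reads $y_u=Gf(y_u,u)$.

As in [2], a feasible problem $(P_M)$ is said to have a *stable cost* if, for some $r>0$,

$$\inf P_{M'}\ge\inf P_M-r|M'-M|+o(M'-M)\quad\text{as }M'\to M. \tag{2}$$

The optimal cost is a monotone function of $M$, so (2) holds at almost every feasible level. The Hamiltonian is

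$$H(y,u,p):=L(y,u)+p\,f(y,u).$$

**Theorem 1** (Bonnans [2]) *Under the hypotheses of Section 1, suppose that $(P_M)$ has a stable cost. Let $\bar u$ be any solution of $(P_M)$, and let $\bar y:=y_{\bar u}$. Then there are a measure $\bar\lambda\in\mathcal M(\Omega)$ and a function $\bar p$, belonging to $W_0^{1,s}(\Omega)$ for all $1\le s<\frac n{n-1}$, such that*

$$\int_\Omega(z-g(\bar y))\,d\bar\lambda\le0\quad\text{for all }z\in C_0(\Omega)\text{ with }z\le M, \tag{3}$$

$$-\Delta\bar p=f'_y(\bar y,\bar u)\,\bar p+L'_y(\bar y,\bar u)+g'(\bar y)\,\bar\lambda\ \text{ in }\mathcal M(\Omega),\qquad\bar p=0\ \text{ on }\partial\Omega, \tag{4}$$

$$H(\bar y(x),\bar u(x),\bar p(x))=\min_{v\in K}H(\bar y(x),v,\bar p(x))\quad\text{for a.e. }x\in\Omega. \tag{5}$$

**Remark 1** The proof uses (2) only for $M'>M$. It gives a measure $\bar\lambda$ that is nonnegative and concentrated on $\{g(\bar y)=M\}$.

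The hypotheses of Theorem 1 are in force in the rest of the paper.

## 3 Exact penalization of the state equation and the state constraint

We first bound the distance from an arbitrary function to the state by the residual of the equation.

**Lemma 1** *For all $u\in U$ and $y\in C_0(\Omega)$,*

$$\|y_u-y\|\le2\,\|Gf(y,u)-y\|.$$

**Proof** Put $\delta:=\|Gf(y,u)-y\|$ and $w:=y_u-Gf(y,u)\in H^1_0(\Omega)\cap C_0(\Omega)$. Then

$$\|(y_u-y)-w\|=\delta,\qquad-\Delta w=f(y_u,u)-f(y,u).$$

Where $w>\delta$ we have $y_u>y$, and hence $-\Delta w\le0$, because $f$ is nonincreasing in $y$. Testing with $(w-\delta)^+\in H^1_0(\Omega)$ gives $\int_\Omega|\nabla(w-\delta)^+|^2\,dx\le0$, so $w\le\delta$. Symmetrically $w\ge-\delta$. Therefore $\|y_u-y\|\le2\delta$. □

Taking $y=0$ shows that $R:=\sup_{u\in U}\|y_u\|$ is finite. In particular $J$ is bounded on $U$.

We collect the cost, the equation and the constraint in one map, with values in the Banach space $X:=\mathbb R\times C_0(\Omega)\times C(\bar\Omega)$. For $y\in C_0(\Omega)$ and $u\in U$, set

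$$F(y,u):=\Big(\int_\Omega L(y,u)\,dx-J(\bar u),\ \ Gf(y,u)-y,\ \ g(y)-M\Big).$$

**Proposition 1** *For $c>0$ large enough, the function $N(a,e,h):=a+c\|e\|+c\|h^+\|$ on $X$ satisfies*

$$N(F(y,u))\ge0\quad\text{for all }u\in U\text{ and all }y\in C_0(\Omega)\text{ with }\|y-\bar y\|\le1.$$

**Proof** By (2), there is $\rho>0$ such that $\inf P_{M+\eta}\ge J(\bar u)-\rho\eta$ for all small $\eta\ge0$. Since $J$ is bounded on $U$, we may increase $\rho$ so that this holds for all $\eta\ge0$. Set

$$\Phi(y,u):=\int_\Omega L(y,u)\,dx+\rho\,\|(g(y)-M)^+\|.$$

Any $u\in U$ is feasible for $(P_{M+\eta})$ with $\eta=\|(g(y_u)-M)^+\|$, so $J(\bar u)\le\Phi(y_u,u)$.

As $L'_y$ and $g'$ are bounded on bounded sets, $\Phi(\cdot,u)$ is Lipschitz on the ball $\|y\|\le R+1$, with a constant $\ell$ independent of $u$. For $\|y-\bar y\|\le1$, Lemma 1 now gives

$$J(\bar u)\le\Phi(y,u)+2\ell\,\|Gf(y,u)-y\|.$$

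Thus any $c\ge\max(\rho,2\ell)$ will do. □

We fix such a $c$. The function $N$ is convex, positively homogeneous and Lipschitz. Moreover $F(\bar y,\bar u)=(0,0,g(\bar y)-M)$, so that $N(F(\bar y,\bar u))=0$.

## 4 Optimality conditions for the penalized problem

For $y\in C_0(\Omega)$, let $S(y)$ be the closure in $X$ of $\{F(y,u)\ ;\ u\in U\}$.

**Lemma 2** *The set $S(y)$ is convex.*

**Proof** It suffices to show that $(1-t)F(y,u)+tF(y,v)\in S(y)$ for $u,v\in U$ and $0<t<1$. Let $\chi_k$ be the indicator of the set where the fractional part of $kx_1$ is less than $t$. Then $\chi_k\to t$ weakly-$*$ in $L^\infty$: this is clear against indicators of boxes, and these span a dense subspace of $L^1$.

The control $u_k:=(1-\chi_k)u+\chi_kv$ belongs to $U$, and

$$f(y,u_k)=(1-\chi_k)f(y,u)+\chi_kf(y,v)\ \longrightarrow\ (1-t)f(y,u)+tf(y,v)$$

weakly-$*$. The same holds for $L$. By (A), $F(y,u_k)\to(1-t)F(y,u)+tF(y,v)$ in $X$. □

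Since $L'_y$, $f'_y$ and $g'$ are uniformly continuous on bounded sets, $F(\cdot,u)$ is differentiable for each fixed $u\in U$. The derivative of $F(\cdot,\bar u)$ at $\bar y$ is the linear map $A:C_0(\Omega)\to X$ given by

$$Az=\Big(\int_\Omega L'_y(\bar y,\bar u)z\,dx,\ \ G\big(f'_y(\bar y,\bar u)z\big)-z,\ \ g'(\bar y)z\Big).$$

**Proposition 2** *The set $Z:=A(C_0(\Omega))+S(\bar y)$ is convex, and $N\ge0$ on $Z$.*

**Proof** Convexity follows from Lemma 2. Fix $z\in C_0(\Omega)$ and $v\in U$, and for small $t>0$ consider

$$\begin{aligned}m_t&:=(1-t)F(\bar y+tz,\bar u)+tF(\bar y+tz,v)\\&\phantom{:}=(1-t)F(\bar y,\bar u)+t\,[Az+F(\bar y,v)]+o(t).\end{aligned}$$

By Lemma 2, $m_t\in S(\bar y+tz)$. By Proposition 1 and continuity, $N\ge0$ on that set. As $N$ is convex and Lipschitz and vanishes at $F(\bar y,\bar u)$, we obtain

$$0\le N(m_t)\le t\,N\big(Az+F(\bar y,v)\big)+o(t).$$

Hence $N(Az+F(\bar y,v))\ge0$. By continuity, $F(\bar y,v)$ may be replaced here by any point of $S(\bar y)$. □

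## 5 Proof of the main result

The set $D:=\{N<0\}$ is an open convex cone containing $(-1,0,0)$. By Proposition 2 it does not meet the convex set $Z$. The Hahn–Banach theorem gives $\xi\in X^*$ with

$$\xi<0\ \text{ on }D,\qquad\xi\ge0\ \text{ on }Z,$$

where the separating level can be taken to be zero because $D$ is a cone. In particular $\xi(1,0,0)>0$. After rescaling we may therefore write

$$\xi(a,e,h)=a+\int_\Omega e\,d\mu+\int_{\bar\Omega}h\,d\lambda,$$

where $\mu$ and $\lambda$ are bounded measures on $\Omega$ and $\bar\Omega$ respectively. Since $(-\varepsilon,0,-h)\in D$ for all $\varepsilon>0$ and $h\ge0$, we have $\lambda\ge0$.

Let $\bar\lambda$ be the restriction of $\lambda$ to $\Omega$, and let $\bar p$ be associated with $\mu$ by (B). We know that $\xi(Az)+\xi(F(\bar y,v))\ge0$, where $z$ ranges over a vector space. Consequently

$$\xi(Az)=0\ \text{ for all }z\in C_0(\Omega),\qquad\xi(F(\bar y,v))\ge0\ \text{ for all }v\in U. \tag{6}$$

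The three assertions of the theorem are read off from (6).

*Costate equation.* By (B), and because $z$ vanishes on $\partial\Omega$, the equality in (6) says that

$$\int_\Omega z\,d\mu=\int_\Omega\big[f'_y(\bar y,\bar u)\,\bar p+L'_y(\bar y,\bar u)\big]z\,dx+\int_\Omega g'(\bar y)z\,d\bar\lambda\quad\text{for all }z\in C_0(\Omega).$$

As $\mu=-\Delta\bar p$, this is (4).

*Complementarity.* For $v=\bar u$, the inequality in (6) reads $\int_{\bar\Omega}(g(\bar y)-M)\,d\lambda\ge0$. Since $\lambda\ge0$ and $g(\bar y)\le M$ on $\bar\Omega$, the measure $\lambda$ is concentrated on $\{g(\bar y)=M\}$. Thus the integral in (3) equals $\int_\Omega(z-M)\,d\bar\lambda$, which is nonpositive when $z\le M$.

*Minimum condition.* We have just seen that $\xi(F(\bar y,\bar u))=0$. By (6) and (B), for every $v\in U$,

$$0\le\xi\big(F(\bar y,v)-F(\bar y,\bar u)\big)=\int_\Omega\big[H(\bar y,v,\bar p)-H(\bar y,\bar u,\bar p)\big]\,dx.$$

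For $\kappa\in K$, let $E_\kappa$ be the set where $H(\bar y,\kappa,\bar p)<H(\bar y,\bar u,\bar p)$. Choosing $v=\kappa$ on $E_\kappa$ and $v=\bar u$ elsewhere shows that $E_\kappa$ is a null set. Let $\kappa$ run through a countable dense subset of $K$. Outside the union of the corresponding null sets, the continuity of $H$ in the control gives $H(\bar y,\bar u,\bar p)\le H(\bar y,\kappa,\bar p)$ for every $\kappa\in K$. Since $\bar u(x)\in K$, this is (5). □
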